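# A Single-Bus Hardness Proof for Scenario Generation in Robust Evacuation Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a scenario that makes every bus schedule in a given list infeasible. Goerigk, Deghdak and T'Kindt showed that it is NP-hard for their uncertainty set, even if only the travel times are uncertain. Their reduction uses a fleet of buses and fractional time bounds, and it needs further gadgets to make these bounds integral.

We give a shorter proof, by a reduction from Vertex Cover that uses one bus and has positive integer data from the start. A variant shows that hardness persists when every schedule consists of only two trips.

## 1 Introduction

Evacuation plans are usually drawn up before travel times, numbers of evacuees and available vehicles are known. Recoverable robustness [LLMS09] addresses this by asking for a plan that needs few changes once the data are revealed. Goerigk, Deghdak and T'Kindt [GDT13] apply this concept to a version of the bus evacuation model of [Bis11].

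Their algorithm repeatedly searches for a scenario in which none of the schedules computed so far is feasible. Their main complexity result [GDT13, Theorem 6] states that this subproblem, called $WC_2$, is NP-hard even if the numbers of buses and evacuees are certain. The proof is a reduction from Set Cover with one bus per set. A subsequent remark sketches how to enlarge the construction so that the time bounds become integers.

Related problems arise in $K$-adaptability, see [HKW15]. The closest result is [GKP20, Theorem 7], where Set Cover is used to show that it is hard to maximize the smallest cost in a list of solutions over the discrete budgeted uncertainty set of [BS03]. That setting has no demands or capacities, and its budget is a free parameter.

We keep the idea underlying both reductions, namely that delays select a cover and the given solutions are the objects to be covered. What we simplify is the construction. We choose the number of bus loads equal to both the number of shelters and the time limit. The first equality turns the nonlinear constraint of the uncertainty set into an integer budget, and the second lets a single delayed trip invalidate a schedule.

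**Contributions and overview.** Section 2 defines the problem. In Section 3 we prove the hardness theorem of [GDT13], including its integral version, by one reduction with a single bus. The only external result we use is the NP-hardness of Vertex Cover [Kar72]. Section 4 shows that, if only travel times are uncertain, two trips per schedule suffice for hardness, while the case of one trip is solvable in polynomial time. Section 5 concludes. For completeness, the appendix records the short argument behind the other theorem of [GDT13], the correctness of their oracle-based algorithm.

## 2 Bus Schedules and Data Uncertainty

We use the model of [GDT13] and write $[n]=\{1,\dots,n\}$. There are $S$ collection points, $T$ shelters with capacities $u_j$, and $R$ rounds. A *scenario* $\xi=(l,d,B)$ consists of nonnegative integers: the number $l_i$ of bus loads waiting at collection point $i$, the duration $d_{ij}$ of a trip from $i$ to shelter $j$ (including the return), and the number $B$ of available buses.

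The *uncertainty set* $\mathcal U$ contains all scenarios within given bounds

$$\underline l_i\le l_i\le\overline l_i,\qquad \underline d_{ij}\le d_{ij}\le\overline d_{ij},\qquad \underline B\le B\le\overline B$$

that satisfy

$$\Big(\sum_{i} l_i\Big)\Big(\sum_{i,j} d_{ij}\Big)\le C^{\exp}_{\max}\cdot S\cdot T\cdot B \tag{1}$$

for a given value $C^{\exp}_{\max}$. This is the set (8) of [GDT13] with denominators cleared.

A *schedule* assigns at most one trip $(i,j)$ to each bus $b\in[\overline B]$ in each round $r\in[R]$. It is encoded as a binary vector $x=(x_{ijrb})$. Given a time limit $C^{\rm wc}_{\max}\ge 0$, a schedule is *feasible* in $\xi$, written $x\in\mathcal F(\xi)$, if

- (a) it uses at most $B$ buses,
- (b) at least $l_i$ trips leave each collection point $i$,
- (c) at most $u_j$ trips go to each shelter $j$, and
- (d) the trips of each bus have total duration at most $C^{\rm wc}_{\max}$.

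**Problem $WC_2$.** Given these data and candidate schedules $x^1,\dots,x^N$, find a scenario $\xi\in\mathcal U$ with $x^k\notin\mathcal F(\xi)$ for all $k\in[N]$, or report that there is none.

Our hardness results already hold for deciding whether such a scenario exists.

## 3 A Single-Bus Reduction

### 3.1 Hardness of Scenario Generation

**Theorem 1.** *$WC_2$ is NP-hard, even if $\underline B=\overline B$, $\underline l_i=\overline l_i$ for all $i\in[S]$, and both $C^{\rm wc}_{\max}$ and $C^{\exp}_{\max}$ are integers. This holds already for one bus, one collection point, and travel times in $\{1,2\}$.*

*Proof.* We reduce from Vertex Cover, which is NP-hard [Kar72]: given a graph $G=([n],E)$ and an integer $1\le K<n$, is there a set of at most $K$ vertices that meets every edge?

Take one bus, one collection point, and one shelter per vertex. Set

$$T=R=l_1=u_j=C^{\rm wc}_{\max}=n,\qquad C^{\exp}_{\max}=n+K,\qquad d_{1j}\in\{1,2\}$$

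for all $j\in[n]$. For each edge $\{v,w\}$ with $v<w$, create the schedule that goes once to shelter $v$ and then $n-1$ times to shelter $w$. This takes polynomial time.

A scenario is just a choice of the set $D=\{j: d_{1j}=2\}$ of delayed shelters. Constraint (1) reads $n(n+|D|)\le(n+K)n$, that is, $|D|\le K$.

The schedule of $\{v,w\}$ uses one bus and makes exactly $n$ trips, so it satisfies (a)–(c). As the time limit is also $n$, it violates (d) if and only if one of its trips is delayed, that is, if and only if $D$ contains $v$ or $w$.

Hence the solutions of $WC_2$ are exactly the vertex covers of size at most $K$. □

**Example 2.** *Let $n=4$, $K=2$ and $E=\{\{1,2\},\{1,3\},\{2,3\},\{3,4\}\}$. The time limit is 4, and the four travel times may sum to at most 6. The vertex cover $D=\{2,3\}$ gives $d=(1,2,2,1)$. Table 1 shows that every schedule is then late.*

| Edge | Round 1 | Round 2 | Round 3 | Round 4 | Duration |
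|---|---|---|---|---|---|
| $\{1,2\}$ | 1 | 2 | 2 | 2 | 7 |
| $\{1,3\}$ | 1 | 3 | 3 | 3 | 7 |
| $\{2,3\}$ | 2 | 3 | 3 | 3 | 8 |
| $\{3,4\}$ | 3 | 4 | 4 | 4 | 5 |

Table 1: Shelters visited by the candidate schedules, and durations for $D=\{2,3\}$.

Note that all numbers in the reduction are below $2n$, so the hardness is strong. The instances also meet the standing assumptions of [GDT13, Section 5]:

- Every scenario admits a feasible schedule. Since $K<n$, some shelter is not delayed, and the bus can go there $n$ times.
- Every candidate is feasible in the scenario $D=\emptyset$, which we may take as nominal.
- Every candidate differs from any first-stage schedule in at most $2n$ coordinates, so it respects the recovery bound $\Delta=2n$.

Allowing empty trips, as the full model of [GDT13] does, changes nothing, because all $n$ trips are needed to move the $n$ loads.

### 3.2 Comparison with the Earlier Construction

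Table 2 lists the ingredients of the reductions, where $m$ is the number of sets in the Set Cover instance.

| | [GDT13], Theorem 6 | [GDT13], integral version | Theorem 1 |
|---|---|---|---|
| Buses | $m$ | $m$ | $1$ |
| $C^{\exp}_{\max}$ | $K/m^2$ | $K$ | $n+K$ |
| $C^{\rm wc}_{\max}$ | $1/2$ | $1$ | $n$ |
| Zero travel times | yes | yes | no |
| Auxiliary shelter | no | yes | no |
| Second construction step | none | $m+1$ dummy trips per bus; covering trips doubled | none |

Table 2: Ingredients of the three reductions.

In [GDT13], the condition that at least one of several routes is delayed is expressed by placing a separate bus on each route. One bus without slack expresses the same condition, much as one linear cost does in [GKP20]. Moreover, the choice $\sum_i l_i=S\cdot T\cdot B$ cancels all scaling in (1), so no fractions arise that would have to be removed afterwards.

## 4 Extensions to Short Schedules

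The results of this section are not needed for Theorem 1. They determine how short the schedules in a hardness proof can be. First, a standard padding of the graph makes all demands, capacities and times absolute constants.

**Theorem 3.** *$WC_2$ is NP-hard for one bus, one collection point, $R=l_1=2$, $u_j=1$ and $d_{1j}\in\{1,2\}$ for all $j$, $C^{\rm wc}_{\max}=2$, and $C^{\exp}_{\max}=3$.*

*Proof.* Given a Vertex Cover instance $(G,K)$ with $n$ vertices, add $n$ disjoint triangles and $2K$ isolated vertices. The resulting graph $G'$ has $T=4n+2K$ vertices. A minimum cover of a triangle has two vertices, so $G$ has a cover of size at most $K$ if and only if $G'$ has one of size at most $2n+K=T/2$.

Take one shelter per vertex of $G'$. For each edge of $G'$, create a schedule that visits each of its two endpoints once. With $D$ as before, (1) reads $2(T+|D|)\le 3T$, that is, $|D|\le T/2$. Each schedule satisfies (a)–(c), and violates (d) if and only if $D$ meets its edge. Thus the solutions are exactly the covers of $G'$ of size at most $T/2$. □

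Unless P = NP, two trips cannot be replaced by one.

**Proposition 4.** *If $\underline B=\overline B$, $\underline l_i=\overline l_i$ for all $i$, and every candidate contains at most one trip in total, then $WC_2$ can be solved in polynomial time.*

*Proof.* Conditions (a)–(c) do not depend on the scenario, so we discard all candidates that violate them. If a remaining candidate has no trip, it is always feasible and there is no solution. Otherwise, a remaining candidate with trip $(i,j)$ is infeasible if and only if $d_{ij}\ge\lfloor C^{\rm wc}_{\max}\rfloor+1$.

Let $d^*$ be the componentwise smallest vector that satisfies these inequalities and $d\ge\underline d$. Decreasing $d$ preserves both (1) and $d\le\overline d$. Hence a solution exists if and only if $(l,d^*,B)\in\mathcal U$, in which case this scenario is one. □

## 5 Conclusion and Further Research

We showed that Vertex Cover is a special case of $WC_2$, with vertices as shelters and edges as schedules of a single bus. This proves the hardness theorem of [GDT13] and its integral version in one step.

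Here, as in [GDT13], the list of candidates is part of the input. It would be interesting to know whether the lists arising during an actual run of their algorithm have additional structure that makes scenario generation easier.

## Appendix: The Oracle-Based Algorithm

We restate [GDT13, Theorem 5]. The proof is the usual relaxation argument, as in that paper (see also [ZZ13]), and we claim no novelty for it.

Let $X\neq\emptyset$ be the set of admissible first-stage schedules, and assume $\mathcal F(\xi)\ne\emptyset$ for all $\xi\in\mathcal U$. Let $\rho(x,\xi)=\min_{y\in\mathcal F(\xi)}\|x-y\|_1$ be the recovery distance. For $\mathcal U'\subseteq\mathcal U$, the robust problem $RP(\mathcal U')$ asks for $x\in X$ and schedules $x^\xi\in\mathcal F(\xi)$, $\xi\in\mathcal U'$, that minimize the largest distance $\|x-x^\xi\|_1$. Its value is

$$\mathrm{opt}(\mathcal U')=\min_{x\in X}\max_{\xi\in\mathcal U'}\rho(x,\xi),$$

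where an empty maximum is $0$.

Starting from $\mathcal U'=\emptyset$, the algorithm solves $RP(\mathcal U')$ and obtains a first-stage schedule $x$. A *worst-case oracle* then returns some $\xi\in\mathcal U$ with $\rho(x,\xi)>\mathrm{opt}(\mathcal U')$. This scenario is added to $\mathcal U'$, and the step is repeated. The algorithm stops when no such scenario exists.

**Theorem 5** ([GDT13]). *Under these assumptions the algorithm stops, and its last solution extends to an optimal solution of $RP(\mathcal U)$ with the same recovery distance.*

*Proof.* A returned scenario cannot already lie in $\mathcal U'$, and $\mathcal U$ is finite, so the algorithm stops. At that point,

$$\mathrm{opt}(\mathcal U)\le\max_{\xi\in\mathcal U}\rho(x,\xi)\le\mathrm{opt}(\mathcal U')\le\mathrm{opt}(\mathcal U),$$

by $x\in X$, the stopping rule, and $\mathcal U'\subseteq\mathcal U$, respectively. So equality holds throughout, and it suffices to add a schedule of $\mathcal F(\xi)$ nearest to $x$ for each $\xi\in\mathcal U\setminus\mathcal U'$. □

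## References

[Bis11] D. R. Bish. Planning for a bus-based evacuation. *OR Spectrum*, 33:629–654, 2011.

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[GDT13] M. Goerigk, K. Deghdak, and V. T'Kindt. A two-stage robustness approach to evacuation planning with buses. Preprint, Technische Universität Kaiserslautern, 2013. Journal version: *Transportation Research Part B*, 78:66–82, 2015. Our numbering and comparisons refer to the preprint.

[GKP20] M. Goerigk, J. Kurtz, and M. Poss. Min-max-min robustness for combinatorial problems with discrete budgeted uncertainty. *Discrete Applied Mathematics*, 285:707–725, 2020. Numbering refers to arXiv:1910.12608.

[HKW15] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

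[LLMS09] C. Liebchen, M. Lübbecke, R. H. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, volume 5868 of *Lecture Notes in Computer Science*, pages 1–27. Springer, 2009.

[ZZ13] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5):457–461, 2013.
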